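# A Tight Bound of $1+\sqrt2$ for the Fault-Tolerant *p*-Center Problem with Two Client Weights

Claude

*Autonomous unpublished manuscript*

In the weighted fault-tolerant *p*-center problem, at most $p$ distinct sites are opened so as to minimize the largest weighted distance from a client to its $\alpha$th closest open site. We ask how far the optimum can lie above the lower bound $LB^*$ of Elloumi, Labbé, and Pochet when distances are metric and the clients form a subset of the sites. For $\alpha=1$ the answer is a factor 2, whatever the weights. We show that this fails for every $\alpha\ge2$. With two client weights in ratio $\rho\ge 1$, the worst-case factor is exactly $\max\{2,\min\{1+\rho,\,1+2/\rho\}\}$, which peaks at $1+\sqrt2$. A polynomial algorithm attains this factor, and any smaller approximation ratio is NP-hard to achieve. With $t$ distinct client weights, the algorithm guarantees $1+2^{1-1/t}$ for every $\alpha$. For $\alpha\in\{2,3\}$, we determine the exact factor for every set of weights, and it never exceeds $1+\sqrt2$.

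*Key words:* facility location; *p*-center; fault tolerance; LP rounding; worst-case analysis

## 1. Introduction

Let $V$ be a set of $N$ sites, with symmetric distances $d_{ij}$ that satisfy $d_{ii}=0$ and the triangle inequalities. Let $w_i\ge0$ be the weight of site $i$. The sites of positive weight are the *clients*, and they form a nonempty set $C$. Given integers $1\le\alpha\le p\le N$, the *weighted fault-tolerant p-center* problem is to choose $S\subseteq V$ such that:

- $\alpha\le |S|\le p$;
- $radius(S)=\max_{i\in C} w_i\,d^{\alpha}(i,S)$ is as small as possible, where $d^\alpha(i,S)$ is the distance from $i$ to its $\alpha$th closest member of $S$.

We write $OPT$ for the optimal radius. In an emergency service, the weights express that some clients must be reached faster than others, and $\alpha-1$ is the number of facilities that may be unavailable.

Elloumi et al. (2004) introduced a lower bound $LB^*$, the smallest radius at which $p$ fractional facilities cover all clients. Gaar and Sinnl (2022) later obtained the same bound by lifting the classical formulation. For $\alpha=1$ and equal weights, Elloumi et al. proved $OPT\le2LB^*$. They also described two extensions. Weights are absorbed into the distances, at the risk of losing the triangle inequalities, and fault tolerance is obtained by changing the right-hand side of the covering constraints. We study what becomes of the guarantee when both extensions are used together.

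For $\alpha=1$, Plesník (1987) extended the 2-approximation of Hochbaum and Shmoys (1985) to arbitrary weights, and his analysis holds relative to $LB^*$; see Bajpai et al. (2021). No smaller factor is possible unless $P=NP$ (Hsu and Nemhauser 1979). For equal weights, Khuller et al. (2000) gave a factor 2 for $\alpha\le3$ and a factor 3 for all $\alpha$. Krumke (1995) and Chaudhuri et al. (1998) treated a different version, in which open sites need no service. Kumar and Raichel (2013) and Chakrabarty et al. (2023) gave further algorithms without client weights. Bajpai et al. (2021) studied instances with few distinct weights, for $\alpha=1$ with outliers. For weighted clients and $\alpha\ge2$, a factor 3 follows easily from the classical arguments. We know of no better published guarantee, and of no hardness result above 2.

Our results are expressed through the functions

$$\varphi(\rho)=1+\min\{\rho,\,2/\rho\},\qquad \Phi(W)=\max\{\varphi(w/w'):\ w,w'\in W,\ w\ge w'\},$$

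where $W$ is a finite set of positive weights. Note that $2\le\Phi(W)\le1+\sqrt2$.

In §2 we define $LB^*$ and a way of paying for open sites with its fractional solution. In §3 we give the main tool, a rounding procedure whose output can be paid for locally. In §4 we apply it to successive classes of weights and obtain the guarantee $1+2^{1-1/t}$ for $t$ weights. In §5 we show that, for every $\alpha\ge2$, neither $LB^*$ nor a polynomial algorithm can guarantee less than $\Phi(W)$, the latter unless $P=NP$. The upper and lower bounds meet for two weights and for several larger families of weights. In §6 we attain $\Phi(W)$ for every $W$ when $\alpha\le3$. We state in §7 the case that remains open.

Several ingredients are borrowed. Moving along linear dependencies is the device of Beck and Fiala (1981), and matching fractional variables to constraints follows Lenstra et al. (1990). Our fundings are close to the transfers used by An et al. (2015) for capacitated centers. The constant $1+\sqrt2$ also arises, from a similar balance between two ratios, in the fair clustering problem of Chen et al. (2019).

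## 2. The Lower Bound $LB^*$ and Funded Sets

For a vector $x$ and a set $X$, let $x(X)=\sum_{j\in X}x_j$. The bound $LB^*$ is the smallest $\delta\geq 0$ for which the following system has a solution:

$$y(V)\le p,\qquad \sum_{j:\,w_id_{ij}\le\delta}y_j\ge\alpha\quad(i\in C),\qquad 0\le y_j\le1\quad(j\in V). \tag{1}$$

Clearly $LB^*\le OPT$, and $LB^*$ is computed by binary search over the values $w_id_{ij}$. In statements about complexity, all data are rational.

We fix a solution $y$ of (1) for $\delta=LB^*$. For each client $i$, let

$$r_i=LB^*/w_i,\qquad B_i=\{j\in V: d_{ij}\le r_i\}.$$

Thus $i\in B_i$ and $y(B_i)\ge\alpha$. Given $\lambda\ge1$, we say that site $s$ *serves* client $i$ if $d_{is}\le(1+\lambda)r_i$. Let $q_i(S)$ be the number of members of $S$ that serve $i$. Client $i$ is *satisfied* by $S$ if $q_i(S)\ge\alpha$. A set that satisfies all clients has radius at most $(1+\lambda)LB^*$.

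Let $x\in[0,1]^V$, and let a set $\Gamma(s)\subseteq V$ be given for each $s\in S$. A *funding* of $S$ by $x$ is a family of numbers $f_{sj}\ge0$, equal to zero unless $j\in\Gamma(s)$, such that

$$\sum_{j}f_{sj}=1\quad(s\in S),\qquad \sum_{s}f_{sj}\le x_j\quad(j\in V).$$

We say that $s$ *draws* $f_{sj}$ from $j$. The *residual* is the vector with entries $x_j-\sum_sf_{sj}$. The set $S$ is *$\delta$-funded* by $x$ if it has a funding with $\Gamma(s)=\{j:d_{sj}\le\delta\}$. Any set funded by $y$ has at most $p$ elements.

**Observation 1.** A maximum flow computation returns either a funding or a set $Z\subseteq S$ with $x(\bigcup_{s\in Z}\Gamma(s))<|Z|$. If a funding exists and $s\in\Gamma(s)$ for all $s$, then one can find a funding whose residual vanishes on $S$. To do so, start from the flow $f_{ss}=x_s$ and augment it. An augmenting path never decreases the total drawn from a site. □

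**Observation 2.** Let $S$ be $\delta$-funded by $y$, with residual $x$, and let $i$ be a client with $\delta\le\lambda r_i$. Every site that draws from $B_i$ serves $i$, and it draws at most one unit. Hence $x(B_i)\ge\alpha-q_i(S)$. □

## 3. A Polynomial Algorithm for Rounding One Class of Clients

In this section, $D\subseteq C$ is a set of clients whose own sites are already open, and which need further facilities. For $A\subseteq D$ and $i\in A$, let

$$\deg_A(i)=|\{a\in A: B_a\cap B_i\ne\emptyset\}|.$$

This count includes $i$. Suppose that $x\in[0,1]^V$ and integers $\tau_i\ge0$ satisfy

$$x(B_i)\ge\tau_i+\deg_D(i)\qquad(i\in D). \tag{2}$$

We want to give each $i\in D$ another $\tau_i$ facilities, while leaving enough of $x$ to pay for $D$.

Since a site $j\in D$ cannot be opened again, we allow a site of $B_j$ to stand in for it. Formally, $j\in V$ is *linked* to $s\in V\setminus D$ if $j=s$, or if $j\in D$ and $s\in B_j$. A set $T\subseteq\{s\in V\setminus D: x_s>0\}$ is *admissible* if, for each $i\in D$, there is a matching of $\tau_i$ linked pairs $(j,s)$ with $j\in B_i$ and $s\in T$. Different clients may use different matchings.

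**Algorithm *Round***

**Input:** $D$, $x$, and $\tau$ satisfying (2).

**Output:** a set $T$.

**Init.** $A=D$; $T=\emptyset$; $\sigma_i=\tau_i$ for $i\in D$.

**Step 0.** If $A=\emptyset$, then STOP.

**Step 1.** If $\sigma_i<1$ for some $i\in A$, then remove one unit of $x$ from $B_i$, beginning with all of $x_i$; delete $i$ from $A$; go to Step 0.

**Step 2.** Let $F=\{j\in V\setminus D:0<x_j<1\}$. While some nonzero vector $z$ supported on $F$ has $z(B_i)=0$ for all $i\in A$, choose its sign so that $z(V)\le0$, move $x$ along $z$ until a coordinate in $F$ reaches 0 or 1, and update $F$.

**Step 3.** Find an injection $\pi:F\to A$ with $j\in B_{\pi(j)}$ for all $j\in F$.

**Step 4.** Choose either $s\in V\setminus D$ with $x_s=1$, or $s\in F$ with $x_s+x_{\pi(s)}\ge1$.

**Step 5.** Add $s$ to $T$. Let it draw $x_s$ from $s$ and, if $s\in F$, the remaining $1-x_s$ from $\pi(s)$. Subtract these amounts from $x$. For each $i\in A$, decrease $\sigma_i$ by the amount drawn from $B_i$. Go to Step 0.

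**Proposition 1.** *Under (2), Algorithm Round returns in polynomial time an admissible set $T$ with $|T|\le x(V)-|D|$, where $x$ is the input vector.*

**Proof.** We show that every step can be carried out and that

$$\sigma_i\ge0\quad\text{and}\quad x(B_i)\ge\sigma_i+\deg_A(i)\qquad(i\in A) \tag{3}$$

holds at each visit to Step 0. The following properties are immediate from the steps: the support of $x$ never grows, $x$ vanishes on $T\cup(D\setminus A)$, and the coordinates $x_j$ with $j\in D$ never increase.

In Step 1, (3) gives $x(B_i)\ge1$, so the removal is possible. Another client $a\in A$ loses at most one unit from $B_a$. It loses nothing unless $B_a$ meets $B_i$, and in that case $\deg_A(a)$ drops by one. Hence (3) is preserved.

Step 2 leaves $x(B_i)$ unchanged for $i\in A$. When it ends, the incidence matrix of the sets $B_i$, $i\in A$, has linearly independent columns on $F$. It therefore contains a nonsingular square submatrix with column set $F$. A nonzero term of its determinant gives the injection of Step 3, which can be found by bipartite matching.

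Suppose that no site qualifies in Step 4, and take any $i\in A$. The support of $x$ is then contained in $A\cup F$. Charge the value $x_a$ of each $a\in A\cap B_i$ to $a$, and the value $x_j$ of each $j\in F\cap B_i$ to $\pi(j)$. Every charged client $a$ has $B_a\cap B_i\neq\emptyset$. Its total charge is at most $x_a+x_j<1$ if $a=\pi(j)$ for some $j$, and at most $x_a\le1$ otherwise. So $x(B_i)\le\deg_A(i)$. This contradicts (3), because $\sigma_i\ge1$ whenever Step 4 is reached.

In Step 5, $x(B_i)$ and $\sigma_i$ decrease by the same amount, which is at most $1\le\sigma_i$. Hence (3) is preserved again.

Each iteration deletes a client from $A$ or adds a new site of $V\setminus D$ to $T$, so there are at most $N$ iterations. Step 2 makes at most $N$ moves per iteration. The vector $z$ can be taken integral and of polynomial size. A move then multiplies the common denominator of $x$ by at most $\|z\|_\infty$, so the running time is polynomial. The quantity $x(V)+|T|+|D\setminus A|$ never increases, which proves the bound on $|T|$.

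Finally, fix $i\in D$. When $i$ leaves $A$, the sites of $T$ have drawn $\tau_i-\sigma_i>\tau_i-1$ from $B_i$, always along linked pairs. Each $s\in T$ draws one unit in total. Each $j\notin D$ is drawn from in Step 5 at most once, and each $j\in D$ supplies at most its initial value $x_j\le1$. The amounts drawn thus form a fractional matching between $B_i$ and $T$ of value greater than $\tau_i-1$. By the integrality of bipartite matching, there is a matching of size $\tau_i$. □

Step 2 may move fractional facilities over long distances, which would harm clients outside $D$. The next proposition removes this defect. If a solution cannot be paid for locally, then rounding a part of the instance again makes it smaller.

We use the theorem of Mendelsohn and Dulmage (1958): if one matching of a bipartite graph covers a set of vertices on one side, and another covers a set on the other side, then some matching covers both sets.

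**Proposition 2.** *Assume (2), and let $r_i\le R$ for all $i\in D$. One can find in polynomial time an admissible set $T$ such that $D\cup T$ is $2R$-funded by $x$.*

**Proof.** Start with the set $T$ of Proposition 1. Throughout the proof, $x$ is the original vector. For $s\in D\cup T$, let

$$\Gamma(s)=\bigcup\{B_i:\ i\in D,\ s\in B_i\}.$$

All sites of $\Gamma(s)$ are within distance $2R$ of $s$. If $D\cup T$ has a funding with these sets, we are done. Otherwise we construct a smaller admissible set, which can happen at most $N$ times.

By Observation 1, there is $Z\subseteq D\cup T$ with $x(Y)<|Z|$, where

$$U=\{i\in D:B_i\cap Z\ne\emptyset\},\qquad Y=\bigcup_{s\in Z}\Gamma(s)=\bigcup_{i\in U}B_i.$$

Note that $Z\cap D\subseteq U$. Let $L=U\setminus Z$.

Let $x'$ agree with $x$ on $Y\setminus(D\setminus U)$ and vanish elsewhere. For $i\in U$, each element of $B_i\cap(D\setminus U)$ is counted in $\deg_D(i)$ but not in $\deg_U(i)$. Therefore

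$$x'(B_i)\ge x(B_i)-|B_i\cap(D\setminus U)|\ge\tau_i+\deg_U(i).$$

Proposition 1, applied to $U$ and $x'$, gives a set $T_1$ with $|T_1|\le x(Y)-|U|$. This set lies in the support of $x$. It avoids $U$ by construction, and it avoids $D\setminus U$ because $x'$ vanishes there.

Next, take a maximum matching of linked pairs between $L$ and $Z\cap T$. Let $T_2$ be the set of sites of $Z\cap T$ that it covers, and define

$$T^+=(T\setminus Z)\cup T_1\cup T_2.$$

We have

$$|T_1|+|T_2|\le x(Y)-|U|+|L|=x(Y)-|Z\cap D|<|Z\cap T|,$$

so $|T^+|<|T|$. To check that $T^+$ is admissible, we distinguish two cases.

1. Client $i$ belongs to $U$. Then $T_1$ supplies the required matching, since a pair that is linked with respect to $U$ is linked with respect to $D$.

2. Client $i$ belongs to $D\setminus U$. Take a matching of size $\tau_i$ between $B_i$ and $T$, and consider any of its pairs $(j,s)$ with $s\in Z$. Since $B_i\cap Z=\emptyset$, we have $j\notin Z$ and thus $j\ne s$. So $j\in D$ and $s\in B_j$, which gives $j\in L$. These pairs therefore match a set $L'\subseteq L$ into $Z\cap T$. By the Mendelsohn–Dulmage theorem, some matching between $L$ and $Z\cap T$ covers both $L'$ and $T_2$. It has at most $|T_2|$ pairs, so it matches $L'$ into $T_2$. Using its pairs for $L'$, and keeping the other pairs, gives a matching of size $\tau_i$ between $B_i$ and $(T\setminus Z)\cup T_2$. □

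## 4. Worst-Case Performance of $LB^*$

Let $1\le\lambda\le2$. A partition of $C$ into nonempty classes $C_1,\dots,C_m$ is *$\lambda$-separated* if:

- $w_i\le\lambda w_j$ whenever $i$ and $j$ are in the same class;
- $w_i\ge(2/\lambda)w_j$ whenever $i$ is in an earlier class than $j$.

**Theorem 1.** *For every $\alpha$, given a $\lambda$-separated partition, one can find in polynomial time a feasible solution of radius at most $(1+\lambda)LB^*$.*

**Proof.** Let $R_0=0$ and $R_k=\max_{i\in C_k}r_i$. The two conditions give

$$R_k\le\lambda r_i\quad\text{and}\quad 2R_{k-1}\le\lambda r_i\qquad(i\in C_k). \tag{4}$$

We construct sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_m$ such that $S_k$ is $2R_k$-funded by $y$ and satisfies all clients of $C_k$. Then $S_m$ has at most $p$ elements and satisfies every client.

Assume that $S_{k-1}$ has been built, and let $\delta=\max\{2R_{k-1},R_k\}$. By (4), $\delta\le\lambda r_i\le 2R_k$ for all $i\in C_k$.

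Start with $Q=S_{k-1}$, which is $\delta$-funded by $y$. As long as some $i\in C_k\setminus Q$ is not satisfied by $Q$, add $i$ to $Q$. By Observation 2, the current residual has at least one unit in $B_i$. We let $i$ draw this unit, so $Q$ remains $\delta$-funded.

When this process stops, let $D$ be the set of clients of $C_k$ that are still not satisfied. Then $D\subseteq Q$. If $D=\emptyset$, take $S_k=Q$.

Otherwise, let $Q_0=Q\setminus D$. By Observation 1, $Q_0$ has a $\delta$-funding by $y$ whose residual $x$ vanishes on $Q_0$. For $i\in D$, define

$$\tau_i=\alpha-q_i(Q_0)-\deg_D(i).$$

Every $a\in D$ with $B_a\cap B_i\ne\emptyset$ serves $i$, because $d_{ia}\le r_i+R_k\le(1+\lambda)r_i$. Since $i$ is not satisfied by $Q$, it follows that $\tau_i\ge1$. Observation 2 gives $x(B_i)\ge\alpha-q_i(Q_0)$, which is (2).

Apply Proposition 2 with $R=R_k$, and let $S_k=Q_0\cup D\cup T$. These three sets are pairwise disjoint, because $T$ avoids $D$ and lies in the support of $x$. The funding of $Q_0$ and the funding of $D\cup T$ by $x$ together form a $2R_k$-funding of $S_k$ by $y$.

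For $i\in D$, the $\tau_i$ sites of $T$ matched to $B_i$ are within distance $r_i+R_k$ of $i$, so they serve $i$. Hence

$$q_i(S_k)\ge q_i(Q_0)+\deg_D(i)+\tau_i=\alpha.\qquad\square$$

The proof is unchanged if each client has its own requirement $\alpha_i$.

**Corollary 1.** *If the clients have at most $t$ distinct weights, then for every $\alpha$ one can find in polynomial time a solution of radius at most $(1+2^{1-1/t})LB^*$.*

**Proof.** Sort the distinct weights in decreasing order, and start a new class whenever two consecutive weights have ratio at least $2^{1/t}$. Two weights in the same class have ratio at most $2^{(t-1)/t}$. The partition is thus $\lambda$-separated for $\lambda=2^{1-1/t}$. The algorithm may use the smallest valid $\lambda$ for this partition, which is rational. □

## 5. Worst-Case Instances and Hardness

Consider a client of radius 1 and a client of radius $\rho$ that share a site. A facility placed on the second client may be at distance $1+\rho$ from the first. A facility placed within the radius of the first may be at distance $\rho+2=(1+2/\rho)\rho$ from the second. A facility placed on the first client suits both, but this site can be opened only once. The following construction forces one of the two bad choices.

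**Theorem 2.** *Fix $\alpha\ge2$ and a finite set $W$ of positive weights. Consider the instances whose client weights belong to $W$, sites of weight zero being allowed.*

(i) *Some instance satisfies $OPT\ge\Phi(W)\,LB^*>0$.*

(ii) *For rational $W$, it is NP-hard to approximate $OPT$ within any factor smaller than $\Phi(W)$.*

**Proof.** Since $\varphi(\rho)<\varphi(1)$ for $\rho>2$, we have $\Phi(W)=\varphi(\rho)$ for some ratio $\rho\in[1,2]$ of weights in $W$. After scaling, these weights are $\rho$ and 1.

Let $G$ be a connected graph with edge set $E$, and let $\kappa$ be an integer between 0 and its number of vertices. We create:

- a site $z_u$ of weight 0 for each vertex $u$;
- a client $h_e$ of weight $\rho$ for each edge $e$;
- a site $s_{eul}$ of weight 0 and a client $c_{eul}$ of weight 1, for each edge $e$, each endpoint $u$ of $e$, and each $l=1,\dots,\alpha$.

Join $h_e$ to each of the $2\alpha$ sites $s_{eul}$ by a link of length 1. Join $c_{eul}$ by links of length $\rho$ to $z_u$ and to each of these $2\alpha$ sites except $s_{eul}$. Distances are shortest-path lengths, and $p=\alpha|E|+\kappa$.

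Suppose first that $G$ has a vertex cover of size at most $\kappa$. Open $z_u$ for each $u$ in the cover. For each edge $e$, choose an endpoint $u$ in the cover and open $s_{eu1},\dots,s_{eu\alpha}$. Every client is then joined directly to $\alpha$ open sites, so $OPT\le\rho$.

Conversely, let $S$ be a feasible solution with $radius(S)<\rho\,\varphi(\rho)$. We show that $G$ has a vertex cover of size at most $\kappa$.

Let $H_e$ consist of $h_e$ and its $2\alpha$ neighbors. Client $h_e$ has $\alpha$ open sites at distance less than $\varphi(\rho)\le1+\rho$, so $|S\cap H_e|\ge\alpha$. Put a vertex $u$ in a set $K$ if $S$ contains $z_u$ or some $c_{eul}$. In addition, put in $K$ one endpoint of each edge $e$ with $|S\cap H_e|>\alpha$. The sets $H_e$ are disjoint, so $|K|\le|S|-\alpha|E|\le\kappa$.

Assume that some edge $e$ has no endpoint in $K$. Then $|S\cap H_e|=\alpha\ge2$, so $S$ contains some $s_{eul}$. Client $c_{eul}$ has $\alpha$ open sites at distance less than $\rho\,\varphi(\rho)\le\rho+2$. A path leaving $c_{eul}$ starts with a link of length $\rho$, and every link has length at least 1. These open sites are therefore at most two links away.

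The sites at most two links away from $c_{eul}$ are among the following: the members of $H_e\setminus\{s_{eul}\}$, the site $z_u$, and the clients $c_{e'u'l'}$ with $e'=e$ or $u'=u$. No site of the last two kinds is open, since it would put an endpoint of $e$ in $K$. This leaves only $\alpha-1$ open sites, a contradiction. Hence $K$ is a vertex cover.

Vertex cover is NP-hard (Karp 1972), also on connected graphs, and (ii) follows.

For (i), let $G$ be the complete graph on four vertices, and let $\kappa=2$. There is no vertex cover of this size, so $OPT\ge\rho\,\varphi(\rho)$. Giving the value $\frac12$ to every $z_u$ and every $s_{eul}$ solves (1) with $\delta=\rho$, so $LB^*\le\rho$. Finally, $LB^*>0$ because $\alpha\ge2$ and distinct sites are at positive distance. □

**Observation 3.** The zero weights in this construction can be replaced by any positive weight not exceeding $\rho/\max_{i,j}d_{ij}$, without affecting the argument. Thus no factor below $1+\sqrt2$ is possible even when every site is a client, provided a third weight is allowed. □

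**Corollary 2.** *Let $\alpha\ge2$, and assume one of the following:*

(i) *$W$ has at most two elements;*

(ii) *$\max W\le\sqrt2\,\min W$;*

(iii) *consecutive elements of $W$ differ by a factor of at least $\sqrt2$.*

*Then the worst-case value of $OPT/LB^*$ over instances with client weights in $W$ is exactly $\Phi(W)$. For rational $W$, this is also the best polynomial-time approximation ratio, unless $P=NP$.*

**Proof.** In case (ii), apply Theorem 1 with one class and $\lambda=\max W/\min W$. In case (iii) with $|W|\ge2$, use one class per weight and $\lambda=\max\{1,2/b\}$, where $b\ge\sqrt2$ is the smallest factor between consecutive weights. In both cases $1+\lambda=\Phi(W)$. Case (i) falls under (ii) or (iii). Theorem 2 gives the matching lower bounds. □

**Example 1.** Let $W=\{1,2,3,4\}$. The weight classes $\{4,3\},\{2\},\{1\}$ are $\frac43$-separated, and $\varphi(\frac43)=\frac73$. By Theorems 1 and 2, the exact factor is $\frac73$ for every $\alpha\ge2$. For $W=\{1,2,4\}$, it is 2. □

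## 6. Extension to Arbitrary Weights for $\alpha\le3$

When $\alpha\le3$, no condition on the weights is needed. This covers the value $\alpha=3$ used in the experiments reported by Elloumi et al. (2004). As in Plesník's algorithm, we treat the heaviest unsatisfied client first.

**Theorem 3.** *Let $\alpha\le3$, and let $W$ be any finite set of positive weights containing those of the clients. One can find in polynomial time a solution of radius at most $\Phi(W)\,LB^*\le(1+\sqrt2)LB^*$.*

**Proof.** Let $\lambda=\Phi(W)-1\ge1$. By the definition of $\Phi$, any two clients with $w_v\ge w_i$ satisfy

$$r_i\le\lambda r_v\quad\text{or}\quad 2r_v\le\lambda r_i. \tag{5}$$

Starting from $S=\emptyset$ and $x=y$, we maintain

$$x\ge0,\qquad |S|+x(V)\le p,\qquad x(B_i)\ge\alpha-q_i(S)\quad(i\in C). \tag{6}$$

In particular, $x(B_a)\ge1$ for every unsatisfied client $a$. Each iteration opens a new site and removes one unit of $x$ from such a set $B_a$. This preserves (6), provided the new site serves every unsatisfied client $i$ with $B_i\cap B_a\ne\emptyset$.

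Let $v$ be an unsatisfied client of largest weight. Let $P$ be the set of unsatisfied clients $a$ with $B_a\cap B_v\ne\emptyset$ and $r_a\le\lambda r_v$. Note that $v\in P$. We distinguish two cases.

1. Some $a\in P$ is not open. Open $a$ and remove a unit from $B_a$. If $i$ is unsatisfied and $B_i$ meets $B_a$, then $d_{ia}\le r_i+\lambda r_v\le(1+\lambda)r_i$, as required.

2. All of $P$ is open. We open a site $s\in B_v\setminus S$ and remove a unit from $B_v$. Such a site exists, because $|B_v|\ge y(B_v)\ge\alpha$ and $v$ is unsatisfied. If $i\notin P$ is unsatisfied and $B_i$ meets $B_v$, then (5) gives $d_{is}\le r_i+2r_v\le(1+\lambda)r_i$. It remains to choose $s$ so that it serves all of $P$.

   Every member of $P$ serves $v$, so $|P|\le\alpha-1\le2$. If $P=\{v\}$, any choice works. Let $P=\{v,a\}$. Then no other open site serves $v$, so $S\cap B_v\subseteq\{v,a\}$. Take $j\in B_a\cap B_v$. If $j\notin S$, choose $s=j$. Otherwise $j\in\{v,a\}$, so $d_{av}\le\max\{r_a,r_v\}=r_a$. Any $s\in B_v\setminus S$ then satisfies $d_{as}\le2r_a$ and serves $a$.

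By (6), all clients are satisfied after at most $p$ iterations. □

By Theorem 2, the factor $\Phi(W)$ is best possible for $\alpha\in\{2,3\}$ and every $W$.

If several facilities could share a site, one could place a new facility on $v$ at every iteration. This would preserve (6) with $\lambda=1$ for all $\alpha$. The loss beyond the factor 2 is therefore caused by the requirement that backup facilities occupy distinct sites.

## 7. Conclusion

Client weights do not change the worst-case quality of $LB^*$ for the ordinary *p*-center problem, but they do as soon as each client needs one backup. The most harmful weights differ by a factor $\sqrt2$. For two client weights and any $\alpha\ge2$, and for any weights and $\alpha\in\{2,3\}$, the gap of $LB^*$ equals the approximation threshold. In these cases no lower bound computable in polynomial time has a better worst-case ratio, unless $P=NP$.

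We have not determined the exact factor for general sets of $t\ge3$ weights when $\alpha\ge4$. It lies between $\Phi(W)$ and $1+2^{1-1/t}$. We conjecture that it is always $\Phi(W)$. The difficulty is that a client between two classes may be needed in the rounding of both, while its site can be opened only once.
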